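\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Which hierarchical clusterings can a penalized Gaussian likelihood perform?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the connected components of a penalized likelihood estimate of a Gaussian graphical model. Tan, Witten and Shojaie showed that under the $\ell_1$ penalty these components are single linkage clusters, and they proposed to impose average or complete linkage in a separate step. We ask whether some other penalty would produce those clusters by itself. We answer the question for arbitrary penalties, convex or not, and for a large class of linkages. When the number of clusters is fixed, single linkage is the only linkage that a penalty can perform. When the cut height is fixed, a linkage can be performed if and only if it is a norm that ignores zero similarities, and every such linkage chains at least as much as single linkage. If near-ties are excluded, then a linkage can be performed if and only if it is convex. Thus average linkage can be reproduced with probability arbitrarily close to one, even by a convex penalty, while complete linkage cannot. We determine the exact rate at which the estimate must degenerate as the approximation to average linkage improves. Finally, we give an explicit convex penalty whose connected components form a different classical hierarchy, the principal sequence of partitions.
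\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional dependence among $p$ variables by a graph, whose edges are the non-zero off-diagonal elements of the inverse covariance matrix. The connected components of this graph are mutually independent sets of variables. They are often the first feature of an estimated network to be interpreted.

Suppose that we have $n$ independent observations from $N(\mathbf{0},\mathbf{\Sigma})$, and let $\bS$ be their empirical correlation matrix. A penalized likelihood estimate is a solution to
\begin{equation}
\label{pen}
\underset{\bT\succ 0}{\text{minimize}}\ \{-\log\det\bT+\mathrm{tr}(\bS\bT)+P(\bT)\}.
\end{equation}
The choice $P(\bT)=\lambda\sum_{i\neq j}|\Theta_{ij}|$ gives the graphical lasso (Yuan and Lin 2007). Witten et al.\ (2011) and Mazumder and Hastie (2012) found that its connected components can be obtained by thresholding $\bS$. From this, Tan et al.\ (2015) deduced the following result.

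\begin{theorem}[Tan et al.\ 2015]
\label{source}
The connected components of the graphical lasso solution are the clusters obtained by applying single linkage clustering (SLC) to the similarities $|S_{ij}|$ and cutting the dendrogram at height $\lambda$.
\end{theorem}

\noindent SLC tends to chain, since one large similarity is enough to join two clusters of any size. Tan et al.\ therefore proposed the \emph{cluster graphical lasso} (CGL), which first runs another method, such as average linkage clustering (ALC) or complete linkage clustering (CLC), and then fits a graphical lasso in each cluster. They wrote CGL in the form (\ref{pen}), but with a penalty that is computed from the clusters, and so from $\bS$. This leaves a natural question. Is single linkage an accident of the $\ell_1$ penalty? That is, does Theorem~\ref{source} hold for ALC or CLC, with some other penalty that is chosen before the data are seen?

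Later work has started from a given penalty and derived its block structure. Conditions for a block diagonal solution are known for several variants of the graphical lasso (Danaher et al.\ 2014, Mohan et al.\ 2014, Tan et al.\ 2014). The most general result that we know of is due to Vu (2018), who used group invariance to show that single linkage thresholding serves a whole class of convex $\ell_1$-penalized estimators, including sparse principal components and the Ising model. Tan and Witten (2015) related convex clustering to SLC, and Chi and Steinerberger (2019) showed that it can recover other trees when these are encoded in its weights. These results do not say which clusterings are out of reach. SLC also has axiomatic characterizations (Jardine and Sibson 1971, Carlsson and M\'emoli 2010), but a solution to (\ref{pen}) need not obey those axioms. It need not even be continuous in $\bS$.

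In this paper, we start from the clustering and determine whether a penalty exists. Our basic tool is standard: the optimal value of (\ref{pen}) is concave in $\bS$, and every solution is a supergradient. This fact underlies the characterizations of proximity operators by Moreau (1965) and Gribonval and Nikolova (2020), and of implementable allocation rules by Rochet (1987). Gribonval and Nikolova used it to show that certain shrinkage rules arise from no penalty. Their test applies to a fully specified estimator. Here only the connected components are specified, and the edges and their values may be chosen freely. Our answers are summarized in Table~\ref{summary}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & Exactly, with & Exactly, at & Away from\\
Linkage & $K$ clusters & height $\lambda$ & ties\\
\hline
Maximum (SLC) & yes & yes & yes\\
Sum; $\ell_q$ norms, $1\le q<\infty$ & no & yes & yes\\
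Mean (ALC); power means, $1\le q<\infty$ & no & no & yes\\
Minimum (CLC); power means, $q<1$ & no & no & no\\
\hline
\end{tabular}
\caption{Whether, for all $p$ and all values of the tuning parameter, some penalty in (\ref{pen}) has the given clusters as its connected components.}
\label{summary}
\end{table}

The paper proceeds as follows. Section~\ref{setup} contains definitions and a small example. We classify the linkages that can be performed exactly in Section~\ref{exact}, and those that can be performed away from ties in Section~\ref{approximate}. In Section~\ref{treesec}, we extend Theorem~\ref{source} to a spanning tree penalty. Section~\ref{discussion} is a discussion, and the proofs are in the Appendix.

\section{Linkages and penalties}
\label{setup}

A \emph{linkage} is a real function $L$ of a finite list of non-negative numbers that satisfies the following assumptions.

\begin{assumption}
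On lists of each length, $L$ is continuous, symmetric, non-decreasing in each entry, and positively homogeneous. Also, $L(1)=1$ and $L(1,\ldots,1)>0$.
\end{assumption}

\begin{assumption}
\label{pad}
Appending a zero does not increase the linkage: $L(x,0)\le L(x)$ for every list $x$.
\end{assumption}

\noindent Examples are the maximum, mean, median, minimum and sum, and the power means considered by Fern\'andez and G\'omez (2020). For disjoint sets of variables $A$ and $B$, let
\[
L_{\bS}(A,B)=L(|S_{ij}|:i\in A,\ j\in B).
\]
The clustering algorithm starts from singletons and repeatedly merges two clusters for which $L_{\bS}$ is largest. We consider two stopping rules. The first stops when $K$ clusters remain, where $2\le K\le p-1$, as in CGL. The second stops when no linkage exceeds a height $\lambda>0$, as in Theorem~\ref{source}.

We view each possible merge as a move with value $L_{\bS}(A,B)$. Under the second rule, stopping is a further move, with value $\lambda$. We say that $\bS$ has \emph{margin} $\delta$ if, at every step, the value of the chosen move exceeds that of every other move by at least $\delta$. We call $\bS$ \emph{tie-free} if it has a positive margin. Let $\cC_p$ denote the set of positive definite $p\times p$ correlation matrices. Almost every matrix in $\cC_p$ is tie-free, because competing merges use disjoint sets of entries, and the level sets of $L$ have measure zero by homogeneity.

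A \emph{penalty} is any function $P$ with values in $(-\infty,\infty]$ that is not identically infinite. It may depend on $n$, $p$, and the stopping rule, but not on $\bS$. We say that $P$ \emph{performs} the clustering at $\bS$ if (\ref{pen}) has at least one global solution whose connected components are the clusters. It does so \emph{exactly} if this holds for almost every $\bS\in\cC_p$. When $n>p$ and $\mathbf{\Sigma}\succ0$, the matrix $\bS$ has a positive continuous density on $\cC_p$, so that ``exactly'' means ``with probability one''.

To see why there may be no such penalty, consider ALC at height $\lambda=0.3$ on
\begin{equation}
\label{example}
\bS=\begin{bmatrix}1&s&0&0\\ s&1&t&0\\ 0&t&1&u\\ 0&0&u&1\end{bmatrix},
\qquad s,t\in(0.35,0.45),\quad u\in(0.3,0.35).
\end{equation}
Suppose that a penalty performs ALC whenever $s\ne t$. If $s>t$, then the clusters are $\{1,2\}$ and $\{3,4\}$, so the optimal value of (\ref{pen}) depends only on $(s,u)$. If $t>s$, then the clusters are $\{1\}$, $\{2,3\}$ and $\{4\}$, so the optimal value depends only on $t$. The two expressions agree at $s=t$, and hence the first does not depend on $u$. This forces $\Theta_{34}=0$, although $\{3,4\}$ should be a connected component.

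\section{Linkages that can be performed exactly}
\label{exact}

\subsection{A fixed number of clusters}

We begin with the stopping rule used by CGL.

\begin{theorem}
\label{fixedK}
A linkage can be performed exactly by some penalty, for every $p$ and $K$, if and only if it is single linkage.
\end{theorem}

\noindent For SLC, it suffices to constrain the graph to be a forest, in the manner of Chow and Liu (1968). Theorem~\ref{fixedK} shows that CGL with any other linkage is in general not a penalized likelihood estimator with a fixed penalty. Since the theorem concerns only the connected components, no change to the second step of CGL can make it one.

\subsection{A fixed cut height}

At a fixed height, there are further possibilities. We call $L$ a \emph{norm linkage} if it is convex on lists of each length and $L(x,0)=L(x)$ for all $x$. Equivalently, $L$ is the restriction of a single symmetric norm on finitely supported sequences. Examples are the $\ell_q$ norms and the sum of the $k$ largest entries.

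\begin{theorem}
\label{height}
The following statements about a linkage $L$ are equivalent.
\begin{enumerate}[(a)]
\item For every $p$ and $\lambda$, some penalty performs the clustering exactly.
\item For every $p$ and $\lambda$, some finite convex penalty on the off-diagonal elements of $\bT$ performs the clustering at every correlation matrix, singular or not.
\item $L$ is a norm linkage.
\end{enumerate}
\end{theorem}

\noindent Thus there are infinitely many analogues of Theorem~\ref{source}, and non-convex penalties add none to the list. However, none of them reduces chaining. A norm linkage satisfies $L(x)\ge L(\max_i x_i,0,\ldots,0)=\max_i x_i$, which gives the following corollary.

\begin{corollary}
If $L$ satisfies the conditions of Theorem~\ref{height}, then each of its clusters at height $\lambda$ is a union of connected components of the graphical lasso solution with tuning parameter $\lambda$. If also $L(x)\le\max_i x_i$ for all $x$, then $L$ is single linkage.
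\end{corollary}

\begin{remark}
The obstruction appears in low dimensions. For ALC and CLC, the proof applies with $p=4$ and any $\lambda<1/2$, using matrices close to those of the form (\ref{example}).
\end{remark}

\section{Linkages that can be performed away from ties}
\label{approximate}

\subsection{Convex linkages}

The argument in Section~\ref{setup} passes through a tie. We now ask only that the penalty succeed on matrices with a given margin. This weaker requirement separates ALC from CLC.

\begin{theorem}
\label{approx}
Let $L$ be a linkage.
\begin{enumerate}[(a)]
\item Suppose that $L$ is convex on lists of each length. Then for every $p$, every stopping rule and every $\delta>0$, some finite convex penalty on the off-diagonal elements of $\bT$ performs the clustering at every correlation matrix with margin $\delta$.
\item Suppose that it is not. Then for some $(p,\lambda)$, and also for some $(p,K)$, there is a finite set of tie-free matrices in $\cC_p$ such that every penalty fails at one of them. Moreover, for each $n>p$ and $\mathbf{\Sigma}\succ0$, there is a $c>0$ such that every penalty fails with (outer) probability at least $c$.
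\end{enumerate}
\end{theorem}

\noindent Letting $\delta\to0$, we see that for $n>p$ a convex penalty can reproduce ALC with probability arbitrarily close to one. For CLC, this is impossible already with $p=3$ and a fixed small height. A convex linkage with $L(1,\ldots,1)=1$ is at least as large as the mean, by symmetry. Therefore ALC is the smallest linkage with this normalization that penalized likelihood can approximate.

\subsection{The cost of approximating average linkage}

The penalties in Theorem~\ref{approx} produce edges of very different sizes. We next show that this cannot be avoided. For a non-diagonal matrix $\bT$, let $\rho(\bT)$ be the largest $t$ such that the edges with
\[
|\Theta_{ij}|\ge t\max_{k\neq l}|\Theta_{kl}|
\]
have the same connected components as $\bT$. When $\rho(\bT)$ is small, some component is held together only by relatively negligible edges.

\begin{theorem}
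\label{cost}
Consider ALC with $2\le K\le p-1$ clusters. There are positive constants $c_p$, $C_p$ and $\delta_p$ such that the following hold for $0<\delta<\delta_p$.
\begin{enumerate}[(a)]
\item The penalty in Theorem~\ref{approx}(a) can be chosen so that, at every matrix with margin $\delta$, the solution satisfies $\rho(\bT)\ge c_p\,\delta^{\,p-K-1}$.
\item There is a matrix $\bS\in\cC_p$ with margin $\delta$ that has the following property. If a penalty performs ALC at all matrices in $\cC_p$ with margin $\delta$, then every solution at $\bS$ with the correct components satisfies $\rho(\bT)\le C_p\,\delta^{\,p-K-1}$.
\end{enumerate}
\end{theorem}

\noindent In other words, each merge after the first costs one factor of $\delta$, whether or not the penalty is convex.

\begin{remark}
Our negative results use only that $\bS$ enters (\ref{pen}) through $\mathrm{tr}(\bS\bT)$. They remain true when $-\log\det\bT$ is replaced by any function of a symmetric matrix. In particular, they cover the estimators of symmetric matrices studied by Vu (2018).
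\end{remark}

\section{A spanning tree penalty}
\label{treesec}

The penalties constructed for Theorems~\ref{height} and \ref{approx} are complicated. If several clusters may merge at once, then a simple penalty gives a hierarchy other than SLC. Write $e$ for an unordered pair of variables. For $\alpha\ge0$ and $\lambda>0$, let
\begin{equation}
\label{treepen}
P(\bT)=2\alpha\sum_e|\Theta_e|+2\lambda\max_T\sum_{e\in T}|\Theta_e|,
\end{equation}
where $T$ ranges over the spanning trees on the $p$ variables. The maximum in (\ref{treepen}) is the norm that the construction of Bach (2010) assigns to the submodular function ``$p$ minus the number of connected components''. For a partition $\pi$ with $|\pi|$ clusters, define
\[
h(\pi)=\sum_{e\text{ within a cluster of }\pi}(|S_e|-\alpha)_+-\lambda\,(p-|\pi|).
\]

\begin{theorem}
\label{tree}
For every correlation matrix $\bS$, the connected components of the solution to (\ref{pen}) with penalty (\ref{treepen}) form the unique maximizer of $h$ that has the most clusters. The solution is obtained by solving (\ref{pen}) with penalty (\ref{treepen}) on each of these clusters separately.
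\end{theorem}

\noindent As $\lambda$ varies, these partitions form the principal sequence of partitions (Narayanan 1991), which Nagano et al.\ (2010) have used for clustering. They can be computed in polynomial time (Cunningham 1985). For small $\lambda$, the partition is that of SLC at height $\alpha$, so Theorem~\ref{tree} extends the two-step description of the graphical lasso. Here a dense set of moderate correlations can create a component: if $\alpha=0$, then three variables with correlations in $(2\lambda/3,\lambda)$ are joined, although no two of them alone would be. Chaining remains, since any pair with $|S_e|>\alpha+\lambda$ is always joined.

\section{Discussion}
\label{discussion}

We have shown that the appearance of single linkage in the graphical lasso is not an accident of the $\ell_1$ penalty. It is the only linkage that a penalty can perform exactly with a fixed number of clusters, and it gives the finest clusters among those that can be performed exactly at a fixed height. Average linkage can only be approximated, at the cost of a degenerate estimate, and complete linkage cannot be approximated. These results support the decision of Tan et al.\ (2015) to treat clustering as a separate step.

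The penalties in Theorems~\ref{height} and \ref{approx} establish what is possible, and we do not propose them for data analysis. The penalty (\ref{treepen}) is tractable, and its statistical properties remain to be studied. Our classification also does not cover rules, such as Ward's method, that use the similarities within clusters or the two cluster sizes separately.

\section*{Appendix}

We identify a correlation matrix with its off-diagonal part, so that $\cC_p$ is a bounded open convex set. Norms and gradients refer to the inner product $\langle\bS,\bT\rangle=\sum_{i\ne j}S_{ij}\Theta_{ij}$. We write $A\times B$ for the set of pairs with one member in $A$ and one in $B$. A partition \emph{separates} a pair if its members lie in different clusters.

Given a penalty, let $F(\bS)$ be the infimum in (\ref{pen}). It is concave, being an infimum of affine functions. If $\bT$ is a solution at $\bS$, then
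\begin{equation}
\label{super}
F(\bS')\le F(\bS)+\langle\bT,\bS'-\bS\rangle\qquad\text{for all }\bS'.
\end{equation}
In particular, if $F$ is constant near $\bS$ as a function of $S_e$, then every solution at $\bS$ has $\Theta_e=0$.

We use the following conventions in examples. A \emph{group} is a set of variables whose mutual similarities equal a large constant. Since $L(1,\ldots,1)>0$, the constant can be chosen so that all groups are assembled before any other move is made, however ties are broken. Similarities that are not mentioned are zero. At the end, all similarities and the cut height are multiplied by a small constant. This leaves the clustering unchanged and gives a diagonally dominant matrix in $\cC_p$.

\subsection*{Proof of Theorem~\ref{fixedK}}

We first put the argument of Section~\ref{setup} in a general form. For a set of pairs $I$, write $\ell_I(\bS)=L(|S_e|:e\in I)$.

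\begin{lem}
\label{wall}
Let $I$, $I'$ and $J$ be disjoint sets of pairs, and let $\bS^0\in\cC_p$ satisfy $\ell_I(\bS^0)=\ell_{I'}(\bS^0)>0$. Suppose that in a neighborhood of $\bS^0$ the clustering is $\pi$ when $\ell_I<\ell_{I'}$, and $\pi'$ when $\ell_I>\ell_{I'}$. Suppose that $\pi$ separates all pairs in $I$, that $\pi'$ separates all pairs in $J$, and that $J=\{v\}\times(C\setminus\{v\})$ for a variable $v$ in a cluster $C$ of $\pi$ with $|C|\ge2$. Then no penalty performs the clustering exactly.
\end{lem}

\begin{proof}
Suppose that one does. Then the concave function $F$ is finite on a dense subset of $\cC_p$. Hence it is finite and locally Lipschitz on $\cC_p$, and differentiable almost everywhere. If a pair $e$ is separated throughout an open set, then (\ref{super}) gives $\partial F/\partial S_e=0$ almost everywhere on that set. Thus $F$ is locally independent of $S_e$ there.

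Let $\bS$ be close to $\bS^0$, with $\ell_I(\bS)<\ell_{I'}(\bS)$. Obtain $\bS^t$ by multiplying the entries in $I$ by $t$, and put $\tau=\ell_{I'}(\bS)/\ell_I(\bS)$, which is close to one. Let $\mathbf{\Delta}$ be a small perturbation supported on $J$. For $1\le t<\tau$, both $\bS^t$ and $\bS^t+\mathbf{\Delta}$ have clustering $\pi$, so $F$ does not vary with $t$ along either path. For $t$ slightly larger than $\tau$, the segment between them has clustering $\pi'$, so $F(\bS^t+\mathbf{\Delta})=F(\bS^t)$. By continuity,
\[
F(\bS+\mathbf{\Delta})=F(\bS^\tau+\mathbf{\Delta})=F(\bS^\tau)=F(\bS).
\]
Every solution at $\bS$ therefore vanishes on $J$, and does not have $C$ as a connected component. This holds on a non-empty open set of matrices with clustering $\pi$, a contradiction.
\end{proof}

\begin{lem}
\label{dilute}
If $L(x,0)<L(x)$ for some list $x$, then for some $(p,\lambda)$, and also for some $(p,K)$, no penalty performs the clustering exactly.
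\end{lem}

\begin{proof}
Scale $x$ so that $L(x)=1$, and choose $L(x,0)<\lambda<\theta<1$. Take two groups $B_1$ and $B_2$ whose size is the length of $x$, and two more variables $v_1$ and $v_2$. Let
\[
I'=\{v_1\}\times B_1,\qquad I=\{v_1\}\times B_2,\qquad J=\{v_2\}\times B_2,
\]
and give these sets the similarities $x$, $x$ and $\theta x$. By Assumption~\ref{pad}, any list that consists of $x$ or $\theta x$ and at least one further zero has linkage below $\lambda$.

Once the groups are assembled, $I$ and $I'$ tie for the next merge. If $I'$ wins, then $v_2$ next joins $B_2$, and the algorithm stops at $\pi=\{B_1\cup\{v_1\},B_2\cup\{v_2\}\}$. If $I$ wins, then it stops at once, at $\pi'=\{B_1,B_2\cup\{v_1\},\{v_2\}\}$. All other comparisons after the groups are assembled are strict, so they persist in a neighborhood, and Lemma~\ref{wall} applies.

For a fixed number of clusters, add two variables $a$ and $a'$ with similarity $\lambda$, and take $K=4$. If $I'$ wins, then $a$ and $a'$ remain singletons. If $I$ wins, then the last merge joins $a$ and $a'$. The other clusters are as before, and Lemma~\ref{wall} applies again.
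\end{proof}

We can now prove Theorem~\ref{fixedK}.

\begin{proof}
Suppose that $L$ can be performed exactly for all $p$ and $K$. By Lemma~\ref{dilute}, $L(x,0)=L(x)$ for all $x$, and so $L\ge\max$. If $L\neq\max$, take a shortest list $y$ with $L(y)>\max_iy_i$, scaled so that $\max_iy_i=1$. Write $y=(x,t)$, where $t$ is a smallest entry. Then $L(x)=1$ and $t\le 1$. Choose $\theta<1$ with $\theta L(y)>1$.

Take a group $B$ whose size is the length of $x$, four more variables $u,v,a,a'$, and $K=3$. Give $I'=\{u\}\times B$ the similarities $x$, and $I=\{a\}\times\{a'\}$ the similarity $1$. Give $\{v\}\times B$ the similarities $\theta x$, and the pair $\{u,v\}$ the similarity $\theta t$. After $B$ is assembled, two merges remain, and $I$ and $I'$ tie for the first. If $I'$ wins, then $v$ joins $B\cup\{u\}$, since $\theta L(y)>1$. If $I$ wins, then $u$ joins $B$, and $v$ remains a singleton. Lemma~\ref{wall} with $J=\{v\}\times(B\cup\{u\})$ gives a contradiction. Hence $L=\max$.

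Conversely, let $P(\bT)=0$ if the graph of $\bT$ is a forest with at most $p-K$ edges, and $P(\bT)=\infty$ otherwise. Over matrices whose edges lie in a given forest $T$, the minimum in (\ref{pen}) is $p+\sum_{e\in T}\log(1-S_e^2)$, and the minimizer has $\Theta_e=-S_e/(1-S_e^2)$ for $e\in T$. This is the Gaussian case of the formula of Chow and Liu (1968). When the $|S_e|$ are distinct and non-zero, the best forest therefore consists of the first $p-K$ edges chosen by Kruskal's algorithm. Its components are the $K$ single linkage clusters (Gower and Ross 1969).
\end{proof}

\subsection*{Proof of Theorem~\ref{height}}

The next lemma turns a smooth convex function of $\bS$ into a convex penalty. It is a version, for the log likelihood, of Moreau's (1965) characterization of proximity operators.

\begin{lem}
\label{potential}
Let $G$ be convex, with a Lipschitz gradient, on an open convex set that contains the closure $\overline{\cC}_p$. For small enough $\epsilon>0$, there is a finite convex penalty on the off-diagonal elements such that, at every $\bS\in\overline{\cC}_p$, problem (\ref{pen}) has a unique solution, with off-diagonal part $\bO_{\bS}=-\epsilon\nabla G(\bS)$.
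\end{lem}

\begin{proof}
For a symmetric matrix $\bO$ with zero diagonal, let $\psi(\bO)$ be the minimum of $-\log\det\bT+\mathrm{tr}\,\bT$ over all $\bT\succ0$ with off-diagonal part $\bO$. The minimum is attained, $\psi$ is convex, and $\psi$ is smooth near zero by the implicit function theorem. Hence, for $\bO$ and $\bO'$ near zero,
\[
D(\bO',\bO):=\psi(\bO')-\psi(\bO)-\langle\nabla\psi(\bO),\bO'-\bO\rangle\le C\|\bO'-\bO\|^2 .
\]
For a large constant $M$ and all $\bS,\bS'\in\overline{\cC}_p$, we also have
\[
G(\bS)-G(\bS')-\langle\nabla G(\bS'),\bS-\bS'\rangle\ge\frac{1}{2M}\|\nabla G(\bS)-\nabla G(\bS')\|^2 .
\]
Indeed, $G-\langle\nabla G(\bS'),\cdot\rangle$ is minimized at $\bS'$, while a gradient step from $\bS$ with step size $1/M$ stays in the domain and lowers this function by at least the right-hand side.

Define $P=\sup_{\bS\in\overline{\cC}_p}a_{\bS}$, where
\[
a_{\bS}(\bO)=-\epsilon G(\bS)-\langle\bS,\bO\rangle-\psi(\bO_{\bS})-\langle\nabla\psi(\bO_{\bS}),\bO-\bO_{\bS}\rangle .
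\]
These affine functions have bounded coefficients, so $P$ is finite and convex. For small $\epsilon$,
\begin{align*}
a_{\bS'}(\bO_{\bS'})-a_{\bS}(\bO_{\bS'})
&=\epsilon\{G(\bS)-G(\bS')-\langle\nabla G(\bS'),\bS-\bS'\rangle\}-D(\bO_{\bS'},\bO_{\bS})\\
&\ge\Big(\frac{1}{2M\epsilon}-C\Big)\|\bO_{\bS'}-\bO_{\bS}\|^2\ \ge\ 0 .
\end{align*}
Thus $P(\bO_{\bS})=a_{\bS}(\bO_{\bS})$ for every $\bS$. After we minimize over the diagonal, the objective in (\ref{pen}) is
\[
\psi(\bO)+\langle\bS,\bO\rangle+P(\bO)\ge-\epsilon G(\bS)+D(\bO,\bO_{\bS})\ge-\epsilon G(\bS),
\]
with equality at $\bO=\bO_{\bS}$. The solution is unique because $-\log\det$ is strictly convex.
\end{proof}

We now turn to Theorem~\ref{height}.

\begin{proof}
Clearly (b) implies (a). If (a) holds, then $L(x,0)=L(x)$ by Lemma~\ref{dilute}, and $L$ is convex by Theorem~\ref{approx}(b), which is proven below. It remains to show that (c) implies (b). By Lemma~\ref{potential}, it is enough to construct a suitable $G$ whose gradient has the clusters as its connected components. We work on a bounded open convex set that contains $\overline{\cC}_p$.

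For disjoint $A$ and $B$, let $u_{AB}(\bS)$ be the squared distance from $\bS$ to the closed convex set $\{\bZ:L_{\bZ}(A,B)\le\lambda\}$. This function is convex and has a Lipschitz gradient. It depends only on the entries in $A\times B$, it is even in each of them, and it is positive exactly when $L_{\bS}(A,B)>\lambda$. By evenness and convexity,
\begin{equation}
\label{signs}
S_e\,\frac{\partial u_{AB}}{\partial S_e}\ge0\ \text{ for all }e,
\qquad
\sum_{e\in A\times B}S_e\,\frac{\partial u_{AB}}{\partial S_e}\ge u_{AB}(\bS).
\end{equation}

We define a function $G_\sigma$ for each partition $\sigma$, from coarse to fine. Put $G_\sigma=0$ if $\sigma$ has one cluster. Otherwise, let $\sigma/AB$ be the result of merging $A$ and $B$, and put
\[
G_\sigma=\sum_{\{A,B\}\subset\sigma}\frac{u_{AB}^2}{c_\sigma-G_{\sigma/AB}},
\]
where the constant $c_\sigma$ is so large that all denominators exceed one. The map $(u,g)\mapsto u^2/(c-g)$ is smooth, jointly convex, and non-decreasing in each argument for $u\ge0$ and $g<c$. By induction, each $G_\sigma$ is bounded and convex, with a Lipschitz gradient. Let $G$ be the function for the partition into singletons. We have
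\[
\nabla G_\sigma=\sum_{\{A,B\}\subset\sigma}\left\{\frac{2u_{AB}}{c_\sigma-G_{\sigma/AB}}\,\nabla u_{AB}+\frac{u_{AB}^2}{(c_\sigma-G_{\sigma/AB})^2}\,\nabla G_{\sigma/AB}\right\}.
\]
Expanding this recursion gives $\nabla G(\bS)=\sum_{A,B}w_{AB}\nabla u_{AB}(\bS)$ with $w_{AB}\ge0$. Moreover, $w_{AB}>0$ if and only if some sequence of merges starts from singletons, ends by merging $A$ and $B$, and has all of its linkages above $\lambda$.

Let $\pi$ be the output of the clustering algorithm at $\bS$. We claim that each merge in such a sequence takes place within a cluster of $\pi$. Otherwise, the first exception would merge $A\subset C$ with $B\subset C'$, for distinct clusters $C$ and $C'$ of $\pi$. Since $L$ is non-decreasing and ignores zeros, $L_{\bS}(C,C')\ge L_{\bS}(A,B)>\lambda$, and the algorithm would not have stopped. This proves the claim, so $\nabla G(\bS)$ vanishes on all pairs that $\pi$ separates.

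On the other hand, each merge $(A,B)$ made by the algorithm has $w_{AB}>0$ and $u_{AB}(\bS)>0$. By (\ref{signs}), there is no cancellation, and $S_e\,\partial G/\partial S_e>0$ for some $e\in A\times B$. Hence every cluster of $\pi$ is connected in the graph of $\nabla G(\bS)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{approx}}

\begin{proof}[Proof of (a)]
We may assume that $\delta\le1$. Each function $\bZ\mapsto L_{\bZ}(A,B)$ is a seminorm. Let $T=((A_1,B_1),\ldots,(A_r,B_r))$ range over the sequences of merges that start from singletons. For a fixed height we allow every $r\ge0$. For a fixed number of clusters we require $r=p-K$, and we set $\lambda=0$. Let $M\ge1$ bound all of the quantities $|L_{\bZ}(A,B)-\lambda|$ within distance one of $\overline{\cC}_p$. Put $\eta=\delta/(16M)$ and
\[
G_T(\bZ)=\sum_{k=1}^r\eta^{k-1}\{L_{\bZ}(A_k,B_k)-\lambda\}.
\]
Let $\phi$ be a smooth probability density supported within distance $s\le1/2$ of zero. We take $s$ so small that all of the seminorms are at most $\delta/8$ within distance $2s$ of zero. The convolution $G=(\max_TG_T)*\phi$ is convex and has a Lipschitz gradient.

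Suppose that $\bS$ has margin $\delta$, and let $T^*$ be the sequence chosen by the algorithm. Every $\bZ$ within distance $2s$ of $\bS$ produces the same sequence, with margin $\delta/2$. If $T$ first departs from $T^*$ at step $k$, possibly because one of them has stopped, then
\[
G_{T^*}(\bZ)-G_T(\bZ)\ge\eta^{k-1}\Big(\frac{\delta}{2}-\frac{2M\eta}{1-\eta}\Big)>0 .
\]
Therefore $G=G_{T^*}*\phi$ near $\bS$. Let $\ell_k$ be the seminorm for the $k$th merge $(A_k,B_k)$ of $T^*$, and let $g_k=\nabla(\ell_k*\phi)(\bS)$. The sets $A_k\times B_k$ are disjoint. Hence $\nabla G(\bS)$ equals $\eta^{k-1}g_k$ on $A_k\times B_k$, and it vanishes on all separated pairs.

The entries of $g_k$ are bounded in terms of the Lipschitz constant of $\ell_k$. For a lower bound, note that $\ell_k(\bS)\ge\delta$, since the $k$th merge beats another move of non-negative value by $\delta$. By convexity, and then by symmetry,
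\[
\langle g_k,\bS\rangle\ge(\ell_k*\phi)(\bS)-(\ell_k*\phi)(\mathbf{0})\ge\frac34\,\ell_k(\bS)\ge\frac{3L(1,\ldots,1)}{4|A_k||B_k|}\sum_{e\in A_k\times B_k}|S_e|>0 .
\]
Thus there are positive constants $c$ and $C$, depending only on $p$ and $L$, such that
\begin{equation}
\label{sizes}
c\,\eta^{k-1}\le\max_{e\in A_k\times B_k}|\nabla G(\bS)_e|\le C\,\eta^{k-1}.
\end{equation}
In particular, the connected components of $\nabla G(\bS)$ are the clusters. The result follows from Lemma~\ref{potential}.
\end{proof}

\begin{proof}[Proof of (b)]
By homogeneity and continuity, there are lists $y$ and $z$ of equal length, with positive entries, such that $L(y+z)>L(y)+L(z)$. Choose $\beta>L(y)$ and $\gamma>L(z)$ with $\beta+\gamma<L(y+z)$, and let $x^0=(y+z)/(\beta+\gamma)$. Let $x^1,\ldots,x^m$ consist of $z/\gamma$ and the vertices of a small cube centered at $y/\beta$. Then $L(x^i)<1<L(x^0)$ for $i\ge1$, and $x^0$ is in the interior of the convex hull of $x^1,\ldots,x^m$.

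Let $\bS(x)$ consist of a group $B$ and a variable $v$, with similarities $x$ on $\{v\}\times B$. For a fixed height, take $\lambda=1$. For a fixed number of clusters, add two variables with similarity $1$, and take $K=3$. Perturb the similarities within $B$ generically, in the same way for all $x$, so that $\bS(x^0),\ldots,\bS(x^m)$ are tie-free. Then $\{v\}$ is a cluster at $\bS(x^i)$ for $i\ge1$, while $B\cup\{v\}$ is a cluster at $\bS(x^0)$.

Suppose that a penalty performs the clustering at $\bS(x^i)$ for all $i\ge1$. By (\ref{super}), each of these $x^i$ maximizes the concave function $x\mapsto F(\bS(x))$. This function is therefore constant on their convex hull, and so near $x^0$. Every solution at $\bS(x^0)$ then vanishes on $\{v\}\times B$, so the penalty fails there.

The same argument applies to the matrices $\bS(x^i)+\mathbf{\Delta}$, for every $\mathbf{\Delta}$ in a small ball $V$ about zero. Hence, for every penalty, the set of failures in $\bigcup_i(\bS(x^i)+V)$ has outer measure at least $\mathrm{vol}(V)/(m+1)$. The density of $\bS$ is bounded away from zero on this union, which completes the proof.
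\end{proof}

\subsection*{Proof of Theorem~\ref{cost}}

\begin{proof}
Part (a) follows from (\ref{sizes}), since there are $p-K$ merges and $\eta$ is proportional to $\delta$.

For (b), let $q=p-K+1$. The case $q=2$ is trivial, so let $q\ge3$. We use variables $1,\ldots,q$, a variable $w$, and $K-2$ others. Define the scores
\[
Y_{ij}=1-10j\quad(2\le i<j\le q),\qquad
Y_{1j}=2-11j,\quad Y_{jw}=-10j-d\quad(2\le j\le q),
\]
where $0<d<1/4$, and let all remaining scores be $-M$. We take $M$, depending only on $p$, so large that in the runs below a linkage that includes a score $-M$ loses by at least one. Put $S_e=\epsilon(2M+Y_e)$, where $\epsilon$ depends only on $p$ and makes all matrices below diagonally dominant. ALC with $K$ clusters acts on $\bS$ as it does on the scores, with margins multiplied by $\epsilon$. We set $d=\delta/\epsilon$, and compute with the scores.

Let $A_j=\{1,\ldots,j\}$. The average score between $A_{j-1}$ and $j$ is exactly $-10j$. The pair $\{j,w\}$ has score $-10j-d$, and every score that involves a variable in $\{j+1,\ldots,q\}$ is at most $-10j-9$. Hence ALC forms $A_2,\ldots,A_q$ in turn, with margin $d$. Let $\bT$ be a solution at $\bS$ with the resulting clusters as its components.

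Suppose that $\bS'$ has margin $\delta$, and differs from $\bS$ only on pairs that its own clusters separate. Applying (\ref{super}) at $\bS'$ gives $F(\bS)\le F(\bS')$. Applying it at $\bS$ then gives
\begin{equation}
\label{exchange}
\langle\bT,\bS'-\bS\rangle\ge0 .
\end{equation}

Fix $1\le i<k<j\le q$. Lower $Y_{1k}$ by $2(k-1)d$, and change $Y_{ij}$ by $\pm1/4$. The algorithm still forms $A_{k-1}$, but it then merges $k$ with $w$, with margin $d$. For $l=k+1,\ldots,q$, the linkage between $l$ and $\{w,k,\ldots,l-1\}$ is at least $-10l+(1-d)/2$. The linkage between $l$ and $A_{k-1}$ is at most
\[
-10l+\frac{k-l+1/4}{k-1}<-10l .
\]
So the variables $k+1,\ldots,q$ join the cluster of $w$ in turn. The run has margin $d$, and its final clusters separate both $\{1,k\}$ and $\{i,j\}$. Using (\ref{exchange}) with both signs, we obtain
\begin{equation}
\label{decay}
|\Theta_{ij}|\le8qd\,|\Theta_{1k}|\qquad(1\le i<k<j\le q).
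\end{equation}

The pair $\{q-1,q\}$ needs one more comparison. Lower $Y_{1,q-1}$ by $2(q-2)d$, replace $Y_{qw}$ by $-M$, and change $Y_{q-1,q}$ by $\pm1/4$. The algorithm forms $A_{q-2}$, merges $q-1$ with $w$, and finally merges $q$ with $A_{q-2}$. The run has margin $d$, and all three modified pairs are separated. Since $\Theta_{qw}=0$, (\ref{exchange}) gives $|\Theta_{q-1,q}|\le8qd\,|\Theta_{1,q-1}|$.

Together with (\ref{decay}) for $k=q-1$, this shows that $|\Theta_{iq}|\le8qd\,|\Theta_{1,q-1}|$ for all $i<q$. Also, (\ref{decay}) gives $|\Theta_{1,k+1}|\le8qd\,|\Theta_{1k}|$ for $2\le k\le q-2$. Therefore
\[
\max_{i<q}|\Theta_{iq}|\le(8qd)^{q-2}\,|\Theta_{12}| .
\]
These are the only possible edges at the variable $q$, so $\rho(\bT)\le(8q\delta/\epsilon)^{p-K-1}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{tree}}

We use the following theorem of Edmonds (1971). For a loopless multigraph, the convex hull of the indicator vectors of forests consists of the vectors $y\ge0$ for which the edges inside each non-empty vertex set $A$ have total weight at most $|A|-1$. Let $\cF$ denote this polytope for the complete graph on the variables under consideration.

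\begin{proof}
The penalty is a norm of the off-diagonal part of $\bT$. Since $\bS$ is positive semidefinite with unit diagonal, $\mathrm{tr}(\bS\bT)+P(\bT)$ is at least a positive multiple of $\mathrm{tr}\,\bT$. Hence the solution exists, and it is unique by strict convexity.

Write $y(\bU)_e=(|U_e|-\alpha)_+/\lambda$. Then $P(\bT)$ is the maximum of $\langle\bU,\bT\rangle$ over the closed convex set $\{\bU:y(\bU)\in\cF\}$. Therefore $\bT$ is the solution if and only if $\bU=\bT^{-1}-\bS$ satisfies
\begin{equation}
\label{kkt}
\mathrm{diag}(\bU)=\mathbf{0},\qquad y(\bU)\in\cF,\qquad\langle\bU,\bT\rangle=P(\bT).
\end{equation}
In that case $y(\bU)$ maximizes $\sum_ey_e|\Theta_e|$ over $\cF$. So it is a convex combination of maximum weight forests, each of which contains a spanning tree of every connected component of $\bT$. On pairs that join different components, $U_e=-S_e$, and so $y(\bU)_e=y(\bS)_e$.

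Let $\pi$ be a maximizer of $h$ with the most clusters. Solve the problem on one cluster $C$ of $\pi$, and suppose that the solution has $m$ components. The vector $y(\bU)$ has total weight $|C|-m$ within these components, and at most $|C|-1$ in all. Hence $y(\bS)$ has weight at most $m-1$ between them, and splitting $C$ into these components does not decrease $h$. By the choice of $\pi$, we have $m=1$. It also follows that $y(\bU)$ is a convex combination of spanning trees of $C$.

Assemble the solutions on the clusters into a block diagonal matrix $\bT$. The first and third conditions in (\ref{kkt}) hold, because $P$ is additive over blocks. Merging any $m$ clusters of $\pi$ does not increase $h$, so $y(\bS)$ has weight at most $m-1$ between them. By Edmonds' theorem, the restriction of $y(\bS)$ to the separated pairs is a convex combination of forests in the multigraph obtained by contracting the clusters. The union of such a forest with a spanning tree of each cluster is a forest. Thus $y(\bU)\in\cF$, and $\bT$ is the solution. Its components are the clusters of $\pi$, and $\pi$ is unique because the solution is.
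\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bach, F. (2010). Structured sparsity-inducing norms through submodular functions. \emph{Advances in Neural Information Processing Systems} 23.

Carlsson, G. and M\'emoli, F. (2010). Characterization, stability and convergence of hierarchical clustering methods. \emph{Journal of Machine Learning Research} 11.

Chi, E. C. and Steinerberger, S. (2019). Recovering trees with convex clustering. \emph{SIAM Journal on Mathematics of Data Science} 1.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory} 14.

Cunningham, W. H. (1985). Optimal attack and reinforcement of a network. \emph{Journal of the ACM} 32.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{Journal of the Royal Statistical Society, Series B} 76.

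Edmonds, J. (1971). Matroids and the greedy algorithm. \emph{Mathematical Programming} 1.

Fern\'andez, A. and G\'omez, S. (2020). Versatile linkage: a family of space-conserving strategies for agglomerative hierarchical clustering. \emph{Journal of Classification} 37.

Gower, J. C. and Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. \emph{Applied Statistics} 18.

Gribonval, R. and Nikolova, M. (2020). A characterization of proximity operators. \emph{Journal of Mathematical Imaging and Vision} 62.

Jardine, N. and Sibson, R. (1971). \emph{Mathematical Taxonomy}. Wiley.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{Journal of Machine Learning Research} 13.

Mohan, K., London, P., Fazel, M., Witten, D. and Lee, S.-I. (2014). Node-based learning of multiple Gaussian graphical models. \emph{Journal of Machine Learning Research} 15.

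Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93.

Nagano, K., Kawahara, Y. and Iwata, S. (2010). Minimum average cost clustering. \emph{Advances in Neural Information Processing Systems} 23.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. \emph{Linear Algebra and its Applications} 144.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16.

Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M. and Witten, D. (2014). Learning graphical models with hubs. \emph{Journal of Machine Learning Research} 15.

Tan, K. M. and Witten, D. (2015). Statistical properties of convex clustering. \emph{Electronic Journal of Statistics} 9.

Tan, K. M., Witten, D. and Shojaie, A. (2015). The cluster graphical lasso for improved estimation of Gaussian graphical models. \emph{Computational Statistics and Data Analysis} 85. arXiv:1307.5339.

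Vu, V. Q. (2018). Group invariance and computational sufficiency. arXiv:1807.05985.

Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{Journal of Computational and Graphical Statistics} 20.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94.

\endgroup
\end{document}
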